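# Concentration of measure forces low-rank relevance matrices in Learning Vector Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized matrix learning vector quantization (GMLVQ) adapts a full relevance matrix, yet training usually returns a matrix of very low rank. We prove bounds on this rank which are independent of the dimension $N$, use no regularizer, and assume no low-dimensional structure in the task.

Consider two classes with one prototype each and the plain relative-margin cost. If $cN/G^2$ or more inputs are drawn from a log-concave distribution, then with probability $0.99$, simultaneously for all labelings, every stationary point of cost at most $-G<0$ has rank $\mathcal O(G^{-2})$. This order is attained for Gaussian input distributions.

With more classes, a dimension-free bound holds if the inputs of each prototype satisfy a thin-shell condition and have mean margin above $1/2$. This threshold is sharp. If instead each prototype is attracted more than it is repelled, by a fixed factor and by a share $\pi$ of a large log-concave sample, the rank is $\mathcal O(\ln^2(e/\pi))$ for any number of prototypes. As long as this last condition holds, online learning with small steps on well-conditioned inputs shrinks all further eigenvalues exponentially, with high probability.

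**Keywords:** learning vector quantization, metric adaptation, low rank, stationary points, concentration of measure

## 1 Introduction

Learning vector quantization (LVQ) assigns to an input the label of its nearest prototype, so its quality depends on the metric. Schneider, Biehl and Hammer [14] proposed to learn this metric. Their algorithm, GMLVQ, trains a positive semidefinite $N\times N$ matrix $\Lambda$ together with the prototypes by descending the cost function of Sato and Yamada [13]. Nothing in this cost penalizes rank. Nevertheless, in the splice site experiment of [14], 143 of the 144 eigenvalues of $\Lambda$ decay to zero.

This collapse has shaped the later development of the method. It underlies the use of GMLVQ for visualization and its variants of limited rank [6], and regularizers have been designed to counteract it [15].

The closest theoretical work is due to Biehl, Hammer, Schleif, Schneider and Villmann [3]. They derive stationarity conditions, mainly for heuristic updates, which confine $\Lambda$ to an eigenspace of a signed scatter matrix $\Gamma$. They conclude that one or a few directions survive. However, $\Gamma$ depends on the solution, so these conditions alone do not bound the dimension of the eigenspace. We will see that it can be the whole space.

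Related results exist for other models. Chen, Li, Liu and Ruan [8] prove exact low rank for global minimizers of kernel regression with a learned linear map, in the population and for sample size tending to infinity. Tsikouras, Pantis, Mitliagkas and Tzamos [16] treat second-order stationary points of weakly regularized networks with Gaussian inputs. Both assume that the target depends on a low-dimensional projection, and both recover the dimension of that projection.

Here we show that GMLVQ needs no such assumption. A metric of high rank contains a part which adds almost the same amount to every squared distance. This is the familiar concentration of distances [2]. Since the cost measures distances relative to each other, a successful classifier gains by removing that part. We turn this observation into the following results, which hold for finite samples of size linear in $N$.

- For two prototypes, the plain cost and inputs with a thin-shell property, the value of the cost alone bounds the rank of every stationary point whose cost is negative beyond the sampling error (Theorem 1).
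- For any number $P$ of prototypes, a similar bound holds if the inputs of each prototype have this property and mean margin above $1/2$. The bound drops to $P-1$ for margins close to $1$ (Theorem 2).
- For concentrated inputs, if the attraction of each prototype exceeds its repulsion by a fixed factor and involves a share of order $1/P$ of the data, the rank is polylogarithmic in $P$ (Theorem 3).
- Under corresponding assumptions, the collapse takes place during training, whether or not training converges (Theorems 4 and 5).

Two examples show that the order of the first bound and the threshold in the second cannot be improved. Throughout, $c$ denotes a positive absolute constant whose value may change between occurrences.

## 2 Review of matrix LVQ

Training examples consist of an input $\xi\in\mathbb R^N$ and a label $y$ from at least two classes. We write $E$ for the average over the training set. An infinite training set, that is, a distribution with finite second moments, is also allowed. There are labeled prototypes $w_1,\dots,w_P$, at least one per class, and squared distances

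$$d_j=v_j^T\Lambda v_j,\qquad v_j=\xi-w_j,\qquad \Lambda=\Omega^T\Omega,\qquad \operatorname{tr}\Lambda=1. \tag{1}$$

The matrix $\Omega$ may have any number of rows. The eigenvalues of $\Lambda$ are $\lambda_1(\Lambda)\ge\lambda_2(\Lambda)\ge\dots$.

For a given example, $J$ denotes the nearest prototype with the correct label and $K$ the nearest with a wrong label. The cost is

$$F=E\,\Phi(-g),\qquad g=\frac{d_K-d_J}{s},\qquad s=d_J+d_K, \tag{2}$$

with $\Phi$ nondecreasing and continuously differentiable. We call $g\in[-1,1]$ the *margin*; it is $-\mu$ in the notation of [14]. The *plain cost* has $\Phi$ equal to the identity. In that case $G=Eg=-F$ is the mean margin.

Let $\delta_j$ be the minimum of $|\Omega(w_j-w_k)|$ over the prototypes $w_k$ whose label differs from that of $w_j$. We only consider configurations in which all $\delta_j$ are positive. The triangle inequality gives

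$$s\ge\tfrac12\max\{\delta_J^2,\delta_K^2\}. \tag{3}$$

The derivative of $\Phi(-g)$ with respect to $d_j$ is the *force* of the example on prototype $j$:

$$f_J=\Phi'(-g)\,\frac{1+g}{s},\qquad f_K=-\Phi'(-g)\,\frac{1-g}{s},\qquad f_j=0\ \text{ otherwise}. \tag{4}$$

Positive forces attract and negative forces repel. With $A=\sum_jf_jv_jv_j^T$ and $\Gamma=EA$, the gradients are

$$\nabla_\Omega F=2\,\Omega\Gamma,\qquad \nabla_{w_j}F=-2\Lambda\,E[f_jv_j]. \tag{5}$$

Note that

$$\operatorname{tr}(\Lambda A)=f_Jd_J+f_Kd_K=0. \tag{6}$$

Hence the gradient is tangent to the constraint $\operatorname{tr}\Lambda=1$, and no Lagrange multiplier appears.

A configuration is *stationary* if the expressions (5) vanish for some, possibly random, rule of breaking ties. On a finite training set this includes every local minimum, because there a convex combination of the gradients of the active smooth pieces vanishes [9]. If $\Omega$ is restricted to be the symmetric positive root of $\Lambda$, as in [14], the matrix condition reads $\Omega\Gamma+\Gamma\Omega=0$. In an eigenbasis of $\Omega$ one sees that this also implies $\Omega\Gamma=0$.

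At a stationary point, therefore, $\Gamma$ vanishes on the range of $\Lambda$. This is the counterpart of the condition in [3]. We use it in the following form:

$$\Gamma\text{ is positive definite on a subspace of codimension }k\quad\Longrightarrow\quad\operatorname{rank}\Lambda\le k. \tag{7}$$

Strict positivity of a gradient is also the source of exact low rank in [8]. Our task is to establish it without knowing the solution or the labels.

## 3 Assumptions on the inputs

We compare the training inputs with a reference distribution $\nu$ which has finite fourth moments and invertible covariance. The smallest eigenvalue of the covariance is denoted by $\theta$. Affine functions on $\mathbb R^N$ carry the norm $\|\ell\|^2=E_\nu\ell^2$.

Let $\mathcal Q$ be the set of nonnegative polynomials $Q$ of degree at most two with $E_\nu Q=1$. The inputs are *$\tau$-close* to $\nu$ if, for all $Q\in\mathcal Q$ and $b\ge0$,

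$$|EQ-1|\le\tau,\qquad E(|Q-1|-b)_+\le E_\nu(|Q-1|-b)_++(1+b)\tau. \tag{8}$$

This condition does not involve labels. The distribution $\nu$ is $0$-close to itself.

The *shell constant* of $\nu$ is the least $\sigma\geq 0$ such that

$$\operatorname{Var}_\nu(\ell_1^2+\dots+\ell_r^2)\le\sigma^2r \tag{9}$$

for all $r$ and all orthonormal affine functions $\ell_1,\dots,\ell_r$. The sum in (9) depends only on the span of the $\ell_i$.

Suppose that (9) holds with constant $\sigma_0$ within a subspace $\mathcal H$ of codimension $k$, and that $\|\ell\|_{L^4(\nu)}\le L\|\ell\|$ for all affine $\ell$. We can choose all but $k$ of the $\ell_i$ in $\mathcal H$, so

$$\sigma\le\sigma_0+kL^2. \tag{10}$$

The shell constant is independent of the dimension in the following cases.

- *Gaussian distributions* have $\sigma^2=2$. Indeed, we may take $\ell_1,\dots,\ell_{r-1}$ centered, and $\ell_r=\sqrt{1-\beta^2}+\beta z$ with an independent standard normal $z$. The variance is $2(r-1)+4\beta^2-2\beta^4\le2r$.
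- *Log-concave distributions* have $\sigma\le c$. The thin-shell theorem of Klartag and Lehec [10] states that $\operatorname{Var}|X|^2\le cr$ for every centered log-concave $X$ in $\mathbb R^r$ with identity covariance; the best constant is $8$ [7]. Apply (10) to the centered functions. Here $L\le c$ by the equivalence of moments of log-concave variables.
- *Mixtures of $k$ translates* of a centered log-concave distribution, with weights at least $p$, have $\sigma$ bounded in terms of $k$ and $p$. Apply (10) to the functions which vanish at all centers, with $L\le p^{-1/4}+c$.

For Theorems 3 and 4 we need higher moments. Let $\alpha\in\{1,2\}$. We call $\nu$ *$(\kappa,\alpha)$-concentrated* if, for every orthogonal projection $\Pi$ and every point $w$, the variable $Y=|\Pi(\xi-w)|$ satisfies

$$\|Y-E_\nu Y\|_{L^q(\nu)}\le\sqrt{\kappa\,\theta\,q^\alpha}\qquad(q\ge2). \tag{11}$$

A Gaussian mixture with common covariance $\Sigma$ and centers in a ball of radius $\rho$ satisfies this with $\alpha=1$ and $\kappa=c(\|\Sigma\|+\rho^2)/\theta$. In fact (11) then holds for every 1-Lipschitz $Y$, by Gaussian concentration given the center and Hoeffding's lemma for the center [11].

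A log-concave $\nu$ satisfies (11) with $\alpha=2$ and $\kappa=c\|\operatorname{Cov}\nu\|/\theta$. This follows from the Kannan–Lovász–Simonovits inequality $\operatorname{Var}_\nu h\le c\|\operatorname{Cov}\nu\|\,E_\nu|\nabla h|^2$, a proof of which is presented in [4], since a Poincaré inequality implies exponential concentration [11]. The recent preprints [4, 7, 10] are needed only for the application of our theorems to general log-concave distributions.

The next lemma is proved in the appendix.

**Lemma 1.** *Draw $m\ge cN$ inputs independently from $\nu$, and let $\tau$ be the least number for which (8) holds. The expectation of $\tau$ is at most $c\sqrt{N/m}$ if $\nu$ is log-concave, and at most $c\kappa\sqrt{N/m}$ if $\nu$ is a Gaussian mixture as above.*

## 4 The rank of stationary relevance matrices

We first show that a bounded weight with positive mean defines a quadratic form which is positive in all but a few directions.

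**Lemma 2.** *Let the inputs be $\tau$-close to a distribution with shell constant $\sigma$. Let $V$ be a weight on the examples with $|V-1|\le3$ and $E(V-1)^2\le D$. Let $\epsilon\ge0$ and $EV>\epsilon+4\tau$. Then $E[V\ell^2]>\epsilon\|\ell\|^2$ for all $\ell\ne0$ in a space of affine functions of codimension at most*

$$\frac{\sigma^2(D+9\tau)}{(EV-\epsilon-4\tau)^2}.$$

*Proof.* Diagonalize the form $E[V\ell^2]$ with respect to $\|\cdot\|$. Let $\ell_1,\dots,\ell_r$ be the orthonormal eigenfunctions with eigenvalue at most $\epsilon$. We must bound $r$, and may assume $r\ge1$. Put $Q=\frac1r\sum_i\ell_i^2\in\mathcal Q$ and $u=Q-1$. For $b_0>0$ consider the Huber function

$$H(u)=\frac1{b_0}\int_0^{b_0}(|u|-b)_+\,db=\max_{|h|\le1}\Big(hu-\frac{b_0h^2}{2}\Big)\le\frac{u^2}{2b_0}.$$

Averaging (8) over $b\in[0,b_0]$ and using (9) gives $EH(u)\le\sigma^2/(2b_0r)+(1+b_0/2)\tau$. For $h=(1-V)/3$ we obtain

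$$E[hu]\le\frac{b_0}2\Big(\frac D9+\tau\Big)+\frac{\sigma^2}{2b_0r}+\tau.$$

The infimum over $b_0$ yields $3E[hu]\le\sigma\sqrt{(D+9\tau)/r}+3\tau$. Consequently

$$\epsilon\ge E[VQ]=EV+Eu-3E[hu]\ge EV-4\tau-\sigma\sqrt{(D+9\tau)/r},$$

which is the claimed bound on $r$. ∎

For the plain cost, the relevant weight is $W=\delta_J^2\,g/s$. To see this, let $\mathcal T$ be the space of vectors $a$ with $a^Tw_1=\dots=a^Tw_P$. Its codimension is at most $P-1$. For $a\in\mathcal T$, the affine function $\ell_a(\xi)=a^Tv_j$ does not depend on $j$, and the map $a\mapsto\ell_a$ is linear and injective. Since $f_J+f_K=2g/s$,

$$a^T\Gamma a=2E\big[\delta_J^{-2}\,W\,\ell_a^2\big]\qquad(a\in\mathcal T). \tag{12}$$

The weight is controlled by the margin alone.

**Lemma 3.** *Let $\psi(g)=g-|g|\sqrt{1-g^2}$. Then $W\ge\psi(g)\ge g-\frac12$ and $(1-\psi(g))^2\le4(1-g)$. If $P=2$, then also $(1-W)^2\le4(1-g)$.*

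*Proof.* Some wrong prototype lies at distance $\delta_J$ from $w_J$, and none is closer. Thus

$$\sqrt{d_K}-\sqrt{d_J}\le\delta_J\le\sqrt{d_K}+\sqrt{d_J}.$$

Moreover, $(\sqrt{d_K}\pm\sqrt{d_J})^2/s=1\pm\sqrt{1-g^2}$. Hence

$$\frac{\delta_J^2}s\le1+\sqrt{1-g^2},\qquad\text{and}\qquad\frac{\delta_J^2}s\ge1-\sqrt{1-g^2}\ \text{ if }g\ge0. \tag{13}$$

Multiplying the appropriate inequality by $g$ gives $W\ge\psi(g)$. Also $|g|\sqrt{1-g^2}\le\frac12$.

If $P=2$, then $|\sqrt{d_K}-\sqrt{d_J}|\le\delta_J$. Both parts of (13) then hold for all $g$, so $|W-g|\le|g|\sqrt{1-g^2}$. The two quadratic bounds now follow from

$$1-g+|g|\sqrt{1-g^2}\le\sqrt{1-g}\,\big(\sqrt{1-g}+\sqrt{1+g}\big)\le2\sqrt{1-g}.\qquad∎$$

The weights $\psi(g)$ and, for $P=2$, $W$ thus differ from $1$ by at most $\sqrt8<3$, as Lemma 2 requires.

### Two prototypes

**Theorem 1.** *Consider the plain cost with two classes and one prototype each. Let the inputs be $\tau$-close to a distribution with shell constant $\sigma$, and let the labels be arbitrary. Every stationary point with mean margin $G>4\tau$ satisfies*

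$$\operatorname{rank}\Lambda\le1+\sigma^2\,\frac{4(1-G)+9\tau}{(G-4\tau)^2}. \tag{14}$$

*Proof.* Put $\Delta=(w_1-w_2)/2$, so that $\delta_1=\delta_2=2|\Omega\Delta|$. Move the prototypes apart, to $w_1+t\Delta$ and $w_2-t\Delta$. This multiplies $d_K-d_J$ by $1+t$ and adds $(2t+t^2)\delta_1^2/2$ to $s$. The derivative of $g$ at $t=0$ is therefore $g-W$. Hence, at every configuration,

$$\Delta^T(\nabla_{w_1}F-\nabla_{w_2}F)=EW-G. \tag{15}$$

At a stationary point this gives $EW=G$. By Lemma 3 we can apply Lemma 2 with $V=W$, $D=4(1-G)$ and $\epsilon=0$. By (12), $\Gamma$ is positive definite on a subspace whose codimension is at most the right-hand side of (14). Now use (7). ∎

The identity $EW=G$ is what removes all assumptions on the labels. The weight $W$ is negative on misclassified examples and may have negative mean at a general configuration. Once the distance between the prototypes is in equilibrium, its mean equals the mean margin.

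For a Gaussian input distribution with any invertible covariance, (14) reads

$$\operatorname{rank}\Lambda\le1+\frac{8(1-G)}{G^2}.$$

A stationary point of cost $-0.7$, for example, has rank at most five in every dimension.

For finite samples, fix $G_0\in(0,1]$ and draw $m\ge cN/G_0^2$ inputs from a log-concave distribution. By Lemma 1 and Markov's inequality, $\tau\le G_0/8$ with probability at least $0.99$. On this event, for all $2^m$ labelings, every stationary point of cost at most $-G_0$ has rank at most $c/G_0^2$.

### Several classes

Classes with different covariances need not have a small shell constant when they are pooled. We therefore impose the assumption separately for each prototype. Let $p_j$ be the share of examples with $J=j$, and let $G_j$ be their mean margin.

**Theorem 2.** *Consider a stationary point of the plain cost, with any numbers of classes and prototypes. For each $j$ with $p_j>0$, suppose that the inputs with $J=j$ are $\tau$-close to some distribution with shell constant at most $\sigma$, and that $G_j>\frac12+4\tau$. Then*

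$$\operatorname{rank}\Lambda\le P-1+\sum_{j:\,p_j>0}\left\lfloor\sigma^2\,\frac{4(1-G_j)+9\tau}{(G_j-\frac12-4\tau)^2}\right\rfloor. \tag{16}$$

*Proof.* Let $E_j$ be the average conditional on $J=j$. By (12) and Lemma 3,

$$a^T\Gamma a\ge2\sum_jp_j\delta_j^{-2}E_j[\psi(g)\ell_a^2]\qquad(a\in\mathcal T).$$

Apply Lemma 2 to $E_j$ with $V=\psi(g)$, $D=4(1-G_j)$ and $\epsilon=0$. Since $E_jV\ge G_j-\frac12$, the $j$-th form is positive definite on a subspace whose codimension is at most the $j$-th summand of (16). Intersect these subspaces within $\mathcal T$ and use (7). ∎

With one prototype per class, the groups are the classes, and Lemma 1 applies to samples from log-concave classes with arbitrary means and covariances. For an infinite training set with log-concave classes, the closeness assumption holds with $\tau=0$ for any number of prototypes, provided that the points $\Omega w_j$ are distinct. Each group is then the restriction of a class to a convex polyhedron, and so it is log-concave.

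If $\tau$ and all $1-G_j$ are below a constant which depends only on $\sigma$, the sum in (16) vanishes, and $\operatorname{rank}\Lambda\le P-1$.

### Many prototypes

We now admit any $\Phi$ and remove the term $P-1$. Sato and Yamada [13] designed their cost so that attraction outweighs repulsion. We use a quantitative version of this property. For $\gamma,\pi\in(0,1]$, call a configuration *$(\gamma,\pi)$-attractive* if the forces do not all vanish and, for every $j$,

$$Ef_j\ge\gamma\,E|f_j|,\qquad E|f_j|\ge\pi\,\sup|f_j|. \tag{17}$$

The supremum runs over the training set. The second condition says that the forces on a prototype are spread over at least a share $\pi$ of the data.

Large margins imply (17). For the plain cost, suppose that every $j$ satisfies $p_j>0$ and $E[(1-g)1_{j\in\{J,K\}}]\le p_j/20$. By Markov's inequality, a share at least $p_j/2$ of the examples has $J=j$ and $g\ge0.9$. For these examples, (13) gives $\delta_j^2f_j\ge1$. By (3), $\delta_j^2E(f_j)_-\le p_j/10$ and $\delta_j^2|f_j|\le4$. Thus (17) holds with $\gamma=2/3$ and $\pi=\min_jp_j/8$.

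**Theorem 3.** *Let the inputs be $\tau$-close to a $(\kappa,\alpha)$-concentrated distribution, with $\tau\le\gamma\pi/16$. For a suitable absolute constant $c_0$, put*

$$r=\big\lceil c_0\,\kappa\,\gamma^{-2}\ln^\alpha(e/\pi)\big\rceil. \tag{18}$$

*Then every $(\gamma,\pi)$-attractive stationary point has $\operatorname{rank}\Lambda<r$, whatever the labels and the numbers of classes and prototypes.*

*Proof.* Put $\tilde f_j=f_j-\frac\gamma4|f_j|$. We show that every $(\gamma,\pi)$-attractive configuration, stationary or not, satisfies

$$E\big[\tilde f_j\,|\Pi v_j|^2\big]\ge\tfrac14\gamma\,\theta\,r\,E|f_j| \tag{19}$$

for all $j$ and all orthogonal projections $\Pi$ of rank $r$.

Let $Y=|\Pi v_j|$ and $R^2=E_\nu Y^2\ge\theta r$, so that $Q=Y^2/R^2\in\mathcal Q$. Set $q=\ln(e/\pi)\ge1$ and $b=\gamma/8$. Since $0\le R-E_\nu Y\le\|Y-E_\nu Y\|_{L^2(\nu)}$, condition (11) gives

$$\|Y/R-1\|_{L^{2q}(\nu)}\le2\sqrt{\kappa(2q)^\alpha/r}.$$

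We have $Q-1=2(Y/R-1)+(Y/R-1)^2$. For $c_0$ large enough it follows that $\|Q-1\|_{L^q(\nu)}\le b/e$, and hence

$$E_\nu(|Q-1|-b)_+\le b^{1-q}E_\nu|Q-1|^q\le be^{-q}\le b\pi.$$

As $(1+b)\tau\le b\pi$, condition (8) yields $E(|Q-1|-b)_+\le2b\pi$. By (17),

$$E\big[|f_j|\,|Q-1|\big]\le bE|f_j|+2b\pi\sup|f_j|\le\tfrac38\gamma E|f_j|.$$

Finally, $E\tilde f_j\ge\frac34\gamma E|f_j|$ and $|\tilde f_j|\le\frac54|f_j|$. Therefore

$$E[\tilde f_jQ]\ge\big(\tfrac34-\tfrac{15}{32}\big)\gamma E|f_j|\ge\tfrac14\gamma E|f_j|.$$

Multiplication by $R^2$ proves (19).

If a stationary point had rank at least $r$, we could let $\Pi$ project into the range of $\Lambda$. Then $0=\operatorname{tr}(\Pi\Gamma)=\sum_jE[f_j|\Pi v_j|^2]$. This contradicts (19), because $f_j\ge\tilde f_j$. ∎

Stationarity, rank, and conditions (8) and (17) are unaffected by an invertible affine change of coordinates, when prototypes and metric are transformed along with the data. In Theorem 3 we may therefore whiten $\nu$ first. The rank is then $\mathcal O(\gamma^{-2}\ln(e/\pi))$ for all Gaussian $\nu$, and $\mathcal O(\gamma^{-2}\ln^2(e/\pi))$ for all log-concave $\nu$. By Lemma 1, $cN/(\gamma\pi)^2$ samples suffice with probability $0.99$.

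## 5 Collapse during training

### Online learning

With a constant learning rate, online training need not reach a stationary point. Its updates of $\Omega$ are multiplicative, however, and this allows the collapse to survive the noise.

At step $t$, draw an example uniformly from a finite training set, independently of the past, and take the gradient step

$$\Omega_{t+1}=\frac{\Omega_t(I-\eta_tA_t)}{\|\Omega_t(I-\eta_tA_t)\|_F}, \tag{20}$$

without symmetrizing $\Omega$. The prototypes and the learning rate $\eta_t\geq 0$ used at step $t$ may depend in any way on the earlier examples. Time may be counted from any stage of training.

Let $t^*$ be the first time at which the configuration is not $(\gamma,\pi)$-attractive, or at which $\eta_t|f_j|\,|v_j|^2>\gamma/4$ for some $j$ and some training example. Put $\rho_t=\gamma\,\theta\,\eta_t\,E[\Phi'(-g)/s]$, evaluated at the configuration of time $t$.

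**Theorem 4.** *Let the inputs and $r\le N$ be as in Theorem 3, with $\kappa$ and $\theta$ taken in the coordinates used for training. With probability at least $1-1/r!$,*

$$\lambda_r(\Lambda_t)\le\exp\Big(-\sum_{i<t}\rho_i\Big)\qquad\text{for all finite }t\le t^*. \tag{21}$$

*Proof.* We follow the evolution of $r$-dimensional volumes, as is customary for products of random matrices [5]. Let $e_r(\Lambda)$ be the $r$-th elementary symmetric polynomial of the eigenvalues. Then

$$\lambda_r(\Lambda)^r\le e_r(\Lambda)=\sum_{\mathcal S}\det(\Omega_{\mathcal S}\Omega_{\mathcal S}^T)\le\frac1{r!},$$

where $\Omega_{\mathcal S}$ runs through the submatrices formed by $r$ rows of $\Omega$.

Consider a step $t<t^*$ and drop the time index. By (6), the denominator in (20) is at least $1$, so normalization can only decrease $e_r$. The matrix $A$ is a sum of two symmetric terms of rank at most one. The bound on the step size therefore gives

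$$\eta^2A^2\preceq2\eta^2\sum_jf_j^2|v_j|^2v_jv_j^T\preceq\frac{\eta\gamma}2\sum_j|f_j|\,v_jv_j^T,$$

and so $(I-\eta A)^2\preceq I-2\eta\sum_j\tilde f_jv_jv_j^T$.

Write $\Omega_{\mathcal S}=BU^T$, where $B$ is $r\times r$ and $U$ has $r$ orthonormal columns, and put $\Pi=UU^T$. Before normalization, the step multiplies $\det(\Omega_{\mathcal S}\Omega_{\mathcal S}^T)$ by $\det(U^T(I-\eta A)^2U)$. We have $\tilde f_J\ge0\ge\tilde f_K$, and for any vectors $x,z$,

$$\det(I-xx^T+zz^T)=(1-|x|^2)(1+|z|^2)+(x^Tz)^2\le1-|x|^2+|z|^2.$$

The determinant is monotone on positive semidefinite matrices, so

$$\det\big(U^T(I-\eta A)^2U\big)\le1-2\eta\sum_j\tilde f_j|\Pi v_j|^2.$$

The projection $\Pi$ is determined by the past. By (19) and $\sum_j|f_j|=2\Phi'(-g)/s$, the right-hand side has conditional expectation at most $1-r\rho_t\le e^{-r\rho_t}$.

Summing over $\mathcal S$ shows that $e_r(\Lambda_t)\exp(r\sum_{i<t}\rho_i)$, stopped at $t^*$, is a nonnegative supermartingale. Its initial value is at most $1/r!$. By the maximal inequality, it ever exceeds $1$ with probability at most $1/r!$. This proves (21). ∎

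For a constant learning rate, bounded prototypes and $\Phi'$ bounded away from zero, the decay in (21) is exponential in the number of steps.

### Gradient flow

For two prototypes we can dispense with assumptions along the trajectory. The prototypes may even diverge.

**Theorem 5.** *In the setting of Theorem 1, with $m$ training examples, start the gradient flow of $F$ at a configuration of mean margin $G_0$. Assume that $G_0>|p_1-p_2|$, that $G_0\ge32\tau$, and that every hyperplane contains fewer than $G_0m$ inputs. Put*

$$k=1+\big\lfloor64\,\sigma^2(4(1-G_0)+9\tau)/G_0^2\big\rfloor.$$

*Then the flow exists for all times, and*

$$\int_0^\infty\frac{1}{1+t}\sum_{i>k}\lambda_i(\Lambda_t)\,dt<\infty. \tag{22}$$

*In particular, the time average of $\sum_{i>k}\lambda_i(\Lambda_t)$ tends to zero.*

*Proof.* The flow preserves $\operatorname{tr}\Lambda=1$ by (6). It keeps $G\ge G_0$ and satisfies $\int\|\nabla F\|^2dt\le1$. Its length up to time $t$ is therefore at most $\sqrt t$, and $|\Delta|^2=\mathcal O(1+t)$. In this proof, $\mathcal O$ hides factors independent of $t$.

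If the flow ended in finite time, it would converge to a configuration with $\delta_1=0$. The margin would then tend to zero at all inputs outside the proper affine subspace $\{\Omega(\xi-w_1)=0\}$ of the limit. This contradicts $G\ge G_0$.

Next, $\delta_1$ stays bounded. As a function of $\Omega\xi$, the ratio $(d_2-d_1)/s$ has a gradient of norm $4\delta_1\sqrt{d_1d_2}/s^2\le4/\delta_1$. If $D_0$ is the diameter of the inputs, this gives $G_0\le G\le|p_1-p_2|+4D_0/\delta_1$.

We claim that at all times

$$\sum_{i>k}\lambda_i(\Lambda)\le\mathcal O(1+t)\,\|\nabla F\|^2. \tag{23}$$

If $EW<G_0/2$, then (15) gives $G_0/2\le\sqrt2\,|\Delta|\,\|\nabla F\|$. The left-hand side of (23) is at most $1$, so the claim follows.

If $EW\ge G_0/2$, apply Lemma 2 with $V=W$, $D=4(1-G_0)$ and $\epsilon=G_0/4$. By (12) and $\|\ell_a\|^2\ge\theta|a|^2$, we have $a^T\Gamma a\ge\beta|a|^2$ on a subspace of codimension at most $k$, where $\beta=G_0\theta/(2\delta_1^2)$ is bounded away from zero. Thus at least $N-k$ eigenvalues of $\Gamma$ are at least $\beta$, and

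$$\|\nabla_\Omega F\|^2=4\operatorname{tr}(\Lambda\Gamma^2)\ge4\beta^2\sum_{i>k}\lambda_i(\Lambda).$$

This proves (23). Integration gives (22), and Kronecker's lemma gives the statement on time averages. ∎

## 6 Examples

We construct two families of stationary points of full rank for the plain cost. In both, $\xi=(x,z)\in\mathbb R\times\mathbb R^{N-1}$ with $N\geq 2$, the labels are $y=\pm1$, the prototypes are $(\pm1,0)$, and $\Omega$ is a multiple of the identity. With $u=|z|^2$ and $S=1+x^2+u$ we have $g=2yx/S$ and $W=4yx/S^2$.

The data will be invariant under orthogonal maps of $z$. The gradient inherits this invariance, so it suffices to test invariant variations. These act on $g$ by scaling $u$, shifting $x$ and scaling $x$. With $\varphi=(1-x^2+u)/S^2$, stationarity is therefore equivalent to

$$E[yxu/S^2]=0,\qquad E[y\varphi]=0,\qquad E[yx\varphi]=0. \tag{24}$$

### The order $G^{-2}$ is attained

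Let $x$ be standard normal, and let $z$ be an independent centered Gaussian vector with covariance $I/(N-1)$. Let $\chi$ be the indicator of $|x|\le x_0$, with $x_0>1$ chosen such that $E[x^2(1-x^2)\chi]=0$. Such an $x_0$ exists because this expectation is positive for $x_0=1$ and tends to $-2$.

Put $h=1_{u\le1}-\beta\,1_{1<u\le4}$, with $\beta$ chosen such that $E[hu]=0$. The probability of $1<u\le4$ is positive and tends to $1/2$ as $N$ grows, so $\beta$ is bounded uniformly in $N$. For a small absolute constant $c_1$, we can thus define random labels by

$$E[y\mid\xi]=c_1\,S^2\,x\,\chi\,h.$$

The first and third equations of (24) hold by the choice of $h$ and $\chi$. The second holds because its integrand is odd in $x$. By (15) and the central limit theorem,

$$G=EW=4c_1E[x^2\chi]\,Eh,\qquad Eh=E[h(1-u)]\ge E(1-u)_+\ge c/\sqrt N.$$

Hence, in every dimension, there is a task with Gaussian inputs and a stationary point with $G>0$ and $\operatorname{rank}\Lambda=N\ge c/G^2$. The order in Theorem 1 is optimal.

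### The threshold $1/2$ cannot be lowered

Fix a small $\epsilon>0$. Within class $\pm1$, let $z$ be independent of $x$ and uniform on the sphere $u=u_\pm$. We specify unnormalized masses for $x$.

Class $+1$ has total mass one, on the points $x=1\pm\sqrt2$. For $u=0$ these points have $g=\pm1/\sqrt2$ and $W=g-\frac12$. Choose their masses so that the mean of $g$ is $(1-\epsilon)/2$. For a small fixed $u_+>0$, this class then has mean margin above $\frac12-\epsilon$, while its mean weight $W$ is negative.

Class $-1$ first receives atoms at $x=0,2,-2$. For $u_-\le1$, their contributions to the last two equations of (24) are positive multiples of $(-1,0)$, $(1,2)$ and $(1,-2)$. These vectors span the plane positively. Both equations can therefore be satisfied with positive masses which stay bounded as $u_-\to0$.

Now add to class $-1$ an atom of mass $M$ at $x=-\sqrt{1+u_-}$. There $\varphi=0$, so the last two equations are unaffected, and $g,W\to1$ as $u_-\to0$. The first equation is $E[Wu]=0$. Class $+1$ contributes a fixed negative number to it, and class $-1$ contributes $u_-(M(1+o(1))+\mathcal O(1))$. It is thus solved by a mass $M$ which tends to infinity as $u_-\to0$. For small $u_-$, class $-1$ has mean margin above $1-\epsilon$.

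None of these choices depends on $N$. On a sphere, linear functions satisfy (9) with $\sigma_0^2=2$, by the variance formula for the beta distribution. By (10) with $k=2$, both classes have shell constants bounded in terms of $\epsilon$ alone. Nevertheless the rank is $N$. So no dimension-free bound holds in Theorem 2 if $\frac12$ is replaced by a smaller number.

## 7 Discussion

We have shown that low rank of the relevance matrix follows from two ingredients: concentration of the inputs, and an excess of attraction over repulsion. For two prototypes, the excess is automatic at every stationary point of negative plain cost. For more prototypes it follows from mean margins above $1/2$. The conclusion is that eigenvalues vanish exactly, for samples of size linear in the dimension.

This bears on the question of limited rank raised at the end of [14]. Under our assumptions, every stationary point covered by the theorems can be represented by a matrix $\Omega$ whose number of rows is independent of $N$. A distance can then be evaluated in time linear in $N$. The results also call for care in interpretation. Theorem 1 holds for all labelings, so a relevance matrix of low rank is not in itself evidence that the labels depend on few directions.

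Several questions remain open. We have not proved that training reaches a given margin, and Theorem 4 applies only while attraction prevails. Our examples are stationary points, and we do not claim that they are minima. We do not know whether the logarithm in (18) is necessary. Finally, local matrices with individual trace constraints are not covered, because these constraints introduce multipliers which (6) excludes for a global matrix.

## Appendix

Here we prove Lemma 1. We write $\mathbb E$ for the expectation over the sample and over independent random signs $\varepsilon_i$.

Let $x_i$ be the $i$-th input after centering and whitening with respect to $\nu$, and put $\bar x_i=(1,x_i)$. Every $Q\in\mathcal Q$ has the form $\bar x^TB\bar x$ with $B$ positive semidefinite and $\operatorname{tr}B=1$. Set

$$Z_1=\Big\|\frac1m\sum_i\bar x_i\bar x_i^T-I\Big\|,$$

where the norm is the operator norm. Then $|EQ-1|\le Z_1$.

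Divide the second condition in (8) by $1+b$ and put $a=1/(1+b)$. The condition holds as soon as $\tau$ is at least

$$Z_2=\sup_{Q\in\mathcal Q,\ 0\le a\le1}(E-E_\nu)\big(|a(Q-1)|-(1-a)\big)_+.$$

We use symmetrization and the contraction principle [12]. The latter states that $\mathbb E\sup_t\sum_i\varepsilon_i\phi(t_i)\le\mathbb E\sup_t\sum_i\varepsilon_it_i$ for any set of vectors $t$ and any 1-Lipschitz $\phi$. Apply it to the positive part, split off the constant $1-a$, and apply it again to the absolute value. This gives

$$\mathbb EZ_2\le2\,\mathbb E\sup_{Q,a}\frac1m\sum_i\varepsilon_i\,a\,(Q(\xi_i)-1)+\frac2{\sqrt m}\le2\,\mathbb E\Big\|\frac1m\sum_i\varepsilon_i(\bar x_i\bar x_i^T-I)\Big\|+\frac2{\sqrt m}.$$

The summands are centered, so removing the signs costs at most a factor $2$. Hence $\mathbb E\tau\le5\,\mathbb EZ_1+2/\sqrt m$.

The sample mean of the $x_i$ has expected norm at most $\sqrt{N/m}$. With $\hat\Sigma=\frac1m\sum_ix_ix_i^T$ we thus have

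$$\mathbb EZ_1\le\sqrt{N/m}+\mathbb E\|\hat\Sigma-I\|,$$

and it remains to bound the last term.

For the Gaussian mixtures, the vectors $x_i$ have subgaussian norm at most $c\sqrt\kappa$. The covariance estimate [17, Theorem 4.7.1] gives $\mathbb E\|\hat\Sigma-I\|\le c\kappa\sqrt{N/m}$ for $m\geq N$.

For log-concave $\nu$ and $m\ge N$, it is proved in [1] that $\|\hat\Sigma-I\|\le c\sqrt{N/m}$ with probability at least $1-2\exp(-\sqrt N/c)$. By appending a bounded number of independent Gaussian coordinates, we may assume that this probability is at least $0.99$. Let $x_i'$ be an independent copy of the sample and put $X_i=(x_ix_i^T-x_i'x_i'^T)/m$. These matrices are independent and symmetrically distributed.

The Hoffmann-Jørgensen inequality [12, Proposition 6.8] states that

$$\mathbb E\Big\|\sum_iX_i\Big\|\le6t_0+6\,\mathbb E\max_i\|X_i\|$$

whenever $\|\sum_iX_i\|>t_0$ has probability at most $1/24$. By the above, we may take $t_0=c\sqrt{N/m}$. Moreover, (9) gives

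$$\mathbb E\max_i|x_i|^2\le N+\sqrt{m\operatorname{Var}|x_1|^2}\le N+\sigma\sqrt{mN}.$$

By Jensen's inequality, $\mathbb E\|\hat\Sigma-I\|\le\mathbb E\|\sum_iX_i\|\le c\sqrt{N/m}$. This completes the proof. ∎
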